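# The price of residual spectral matching in matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual spectral matching, proposed by Chen and Yao, fits a low-rank matrix by making the singular values of the residual resemble those of pure noise. It attains the minimax rate and was designed to be more efficient than least squares. We study how efficient it can be.

For a fully observed square matrix of fixed rank with a strong signal, every global minimizer of the equally weighted criterion has asymptotically **three times** the squared error of least squares. The minimizer fits the logarithmic fluctuations of the noise spectrum. For polynomially growing rank, the factor is at least 3/2.

With missing entries, down to polylogarithmically many observations per row, we find the exact optimal error among incoherent bounded-rank estimators with a noise-like residual. For rectangular matrices, matching can be achieved at no cost at high noise, but necessarily loses to least squares at low noise.

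## 1. Introduction

### 1.1. Literature review

Noisy matrix completion asks for a rank $r$ matrix $M_0\in\mathbb R^{m\times n}$, given a random fraction $p$ of its entries with noise of variance $\sigma^2$. The minimax squared error has order $\sigma^2mr/p$ (Koltchinskii, Lounici and Tsybakov, 2011). Recent work has reduced the number of entries required (Cai, Lu and You, 2026; Hariri, 2026).

Rate-optimal estimators must be compared through their constants. These are known for least squares (Chen et al., 2019), for soft thresholding (Donoho and Gavish, 2014), and for singular value shrinkage with complete or incomplete data (Keshavan and Montanari, 2010; Nadakuditi, 2014; Gavish and Donoho, 2017). Miolane (2017) computed the Bayes error for complete data.

Chen and Yao (2024), hereafter CY, minimize a weighted distance between the singular values of the residual and those expected of noise. Their Theorem 4.1 bounds the Frobenius error of a global minimizer by
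$$(3+5\kappa)(2+2\sqrt\rho+o(1))\,\sigma\sqrt{mr/p},$$
where $\rho=n/m$ and $\kappa$ is the condition number. Their experiments favor the method at high noise and least squares at low noise. To our knowledge, neither an exact error nor a lower bound specific to this method was known.

The closest lower bounds concern a different constraint. Requiring an *estimate* to be distributed like the signal can double its error (Blau and Michaeli, 2018), and Freirich, Michaeli and Meir (2021) express the loss as a distance from the posterior mean. We use the same orthogonality principle. For residuals, Yang, Wang and Yang (2026) observe numerically that matching the energy is an inefficient way to select the rank.

### 1.2. A perspective from interlacing

A rank $r$ fit can move each singular value by at most $r$ positions (Thompson, 1976). A bulk singular value of the noise lies about $\sqrt{\log n}$ positions from its mean (Gustavsson, 2005; Su, 2006). For fixed $r$, the target spectrum is therefore out of reach.

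We show that a minimizer pushes almost every singular value as far as interlacing allows, half of them in each direction. This pattern determines the residual energy and restricts the singular vectors of the fit, which lets us compute the error.

### 1.3. Our contributions and paper organization

We make three contributions. First, we find the exact error of the global minimizers for complete data, fixed rank and strong signals. Second, we show that their inefficiency persists at high noise and at growing rank. Third, for general $p$, we prove a lower bound for all incoherent bounded-rank estimators with a noise-like residual, and construct one that attains it.

Section 2 gives the setting and a motivating example. Section 3 describes the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Preliminary and motivation

### 2.1. Settings and notations

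We observe $Y=P_\Omega(M_0+H)$, where $P_\Omega$ sets the unobserved entries to zero. The ratio $\rho=n/m\in(0,1]$ is fixed. Limits are in probability as $m\to\infty$, and "w.h.p." means with probability tending to one. The following assumption holds throughout.

**Assumption 1.** The entries of $H$ are $N(0,\sigma^2)$ and those of $\Omega$ are Bernoulli$(p)$, all independent of each other and of $M_0$. Also $mp\ge\log^{14}m$.

Choose units in which $\sigma^2=p/m$, so that **squared errors are measured in units of $\sigma^2m/p$**. Put
$$\mathcal P=p^{-1}P_\Omega,\qquad X=\mathcal P(H),\qquad A=Y/p=\sum_{i=1}^n y_iu_iv_i',$$
where the last expression is the singular value decomposition. Let $\widehat M=\sum_{i\le r}y_iu_iv_i'$ and $W=A-\widehat M$. When $p=1$, $\widehat M$ is the least squares estimator.

Write $M_0=U\Theta V'=\sum_{k\le r}\theta_kU_kV_k'$ with $\theta_1\ge\dots\ge\theta_r$. Except under Assumption 2 below, this is a singular value decomposition. We call $M_0$ *randomly oriented* if $U$ and $V$ are independent and uniformly distributed.

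Let $x$ and $s=s(M)$ be the decreasing vectors of singular values of $X$ and $A-\mathcal P(M)$. Such vectors are extended by $\infty$ for $i\le0$ and by $0$ for $i>n$. Counting functions are written $N_x(z)=\#\{1\le i\le n:x_i>z\}$. The Marchenko–Pastur law of the $x_i$ has edges and decreasing quantile function
$$a=1-\sqrt\rho,\qquad b=1+\sqrt\rho,\qquad q:[0,1]\to[a,b].$$

The target $\lambda$ is the average of $\ell$ independent copies of $x$. Here $1\le\ell\le\infty$ may depend on $m$, and $\ell=\infty$ means $\lambda=\mathbb Ex$. With $B=\{i:n/3\le i\le 2n/3\}$, the CY criterion in our units is
$$\mathcal L(M)=\sum_{i=1}^n\omega_i\Big(\frac{s_i}{\tau}-\lambda_i\Big)^2,\qquad \tau=\frac{\sum_{i\in B}s_i}{\sum_{i\in B}\lambda_i}.$$
The weights are deterministic, positive and sum to one. They are *balanced* if $\max\omega_i/\min\omega_i$ stays bounded. An *estimator* is a function of the data $(Y,\Omega,\lambda)$.

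### 2.2. A motivating example: matrix denoising

For strong signals, the residual spectrum determines the error.

**Lemma 2.1.** *Let $p=1$, $r=o(n)$ and $\theta_r\to\infty$. Then $\|\widehat M-M_0\|_F^2=r(1+\rho+o_P(1))$. If $M_0$ is randomly oriented, every estimator $M$ of rank at most $r$ satisfies*
$$\|M-M_0\|_F^2=(1+o_P(1))\big\{r(1+\rho)+\|A-M\|_F^2-\|W\|_F^2\big\}.\tag{1}$$

Least squares absorbs noise energy $r(1+\rho)$. The data do not reveal the direction of this absorbed noise, so any energy returned to the residual is added to the error. Table 1 summarizes the resulting costs.

**Table 1.** Limiting squared error relative to least squares, for strong signals.

| | $\rho=1/4$ | $\rho=1/2$ | $\rho=1$ |
|---|---|---|---|
| Global minimizer, balanced weights, fixed rank, $p=1$ | 2.8 | 2.94 | 3 |
| The same for polynomial rank (lower bound) | 1.6 | 1.52 | 1.5 |
| Best matched estimator (Section 3.2), any $p$ | 1.2 | 1.06 | 1 |

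## 3. Methodology

### 3.1. Exact minimization

A *global minimizer* $\widetilde M$ minimizes $\mathcal L$ over all matrices of rank at most $r$. For $p=1$, this problem reduces to one over a polyhedron. The following lemma is essentially due to Thompson (1976).

**Lemma 3.1.** *For $p=1$, the set of spectra $s(M)$ with $\operatorname{rank}M\le r$ is*
$$\mathcal S=\{s_1\ge\dots\ge s_n:\ y_{i+r}\le s_i\le y_{i-r}\text{ for all }i\}.$$

For $r=o(n)$ and large $n$, the criterion is continuous and coercive on $\mathcal S$, so global minimizers exist. They need not be unique. A limit stated "for every global minimizer" holds uniformly over all of them.

### 3.2. A capped shrinkage estimator

Call an estimator *matched* if $\max_i|s_i/\tau-\lambda_i|\to0$. Its criterion then tends to zero for every choice of weights.

As in CY, let $\mathbb M_{\bar r,\mu}$ consist of the matrices of rank $k\le\bar r$ whose left and right singular vector matrices have row norms at most $\sqrt{\mu k/m}$ and $\sqrt{\mu k/n}$. Let $\bar u_k$ and $\bar v_k$ be $u_k$ and $v_k$ with entries clipped at $\pm\sqrt{\mu/(2m)}$ and $\pm\sqrt{\mu/(2n)}$. Define
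$$M^*=\sum_{k\le r}\min\{\eta(y_k),\,y_k-a\}\,\bar u_k\bar v_k',\qquad \eta(y)=\frac{\sqrt{(y^2-a^2)(y^2-b^2)}}{y}\,\mathbf 1_{y>b}.$$
The function $\eta$ is the known optimal shrinker. The cap keeps the residual singular values from falling below the lower edge.

## 4. Theoretical results

### 4.1. Statistical properties of global minimizers

In this subsection $p=1$ and $r$ is fixed. Put $\varepsilon=(\log n)^{1/4}/n$. The first lemma says that each residual singular value either nearly reaches its target or stops at an interlacing bound.

**Lemma 4.1.** *W.h.p., every global minimizer satisfies*
$$\min(\lambda_i-\varepsilon,\ y_{i-r})\le s_i\le\max(\lambda_i+\varepsilon,\ y_{i+r})\tag{2}$$
*for all $i$ at distance more than $2r$ from $B$. For balanced weights, (2) holds for all $i$.*

The second lemma says that the two bounds are reached equally often.

**Lemma 4.2.** *There are disjoint random sets $Z_+,Z_-\subset(a,b)$ with $|Z_\pm\cap I|\to|I|/2$ for each interval $I\subset(a,b)$, and with the following property. For balanced weights, w.h.p. every global minimizer has $N_s=N_y\pm r$ on $Z_\pm$. For arbitrary weights, this holds outside any fixed neighborhood of $[q(2/3),q(1/3)]$.*

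Together with Lemma 2.1, these lead to the main result.

**Theorem 4.1.** *Let $\theta_r\to\infty$ and let the weights be balanced.*

*(a) For every global minimizer, $\|\widetilde M-\widehat M\|_F^2\to r(1+\sqrt\rho)^2$.*

*(b) If $\rho=1$, then for any deterministic sequence $M_0$ and every global minimizer,*
$$\frac{\|\widetilde M-M_0\|_F^2}{\|\widehat M-M_0\|_F^2}\to3.$$

*(c) For any $\rho$, if $M_0$ is randomly oriented, every estimator that selects a global minimizer satisfies $\|\widetilde M-M_0\|_F^2\to2r(1+\sqrt\rho+\rho)$.*

*For arbitrary positive weights, (a) and (c) hold up to an additive error of at most $r\delta_\rho+o_P(1)$, where $\delta_\rho=q(1/3)^2-q(2/3)^2<b^2$.*

**Remark 4.1.** Since $\delta_1\approx0.94$, no positive weights bring the ratio in the square case of (c) below $2.5$. This includes weights with $\omega_1\gg\log^{-2}m$, as required by CY. The constant in (c) coincides with the low-rank minimax constant of soft thresholding (Donoho and Gavish, 2014).

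**Remark 4.2.** The theorem also covers the incoherence-constrained minimizer analyzed by CY. Suppose that $M_0\in\mathbb M_{r,\mu_0}$ and $\theta_r/\sqrt m\to\infty$. Every global minimizer has $\|\widetilde M-M_0\|=O_P(1)$, so its singular projections are within $o_P(m^{-1/2})$ of those of $M_0$. It therefore lies in $\mathbb M_{r,2\mu_0}$ w.h.p., and the constrained and unconstrained minimizers coincide. The choice $\theta_k\asymp m^{3/4}$ satisfies Assumptions 1–3 of CY.

### 4.2. High noise and growing rank

At a finite signal-to-noise ratio, exact minimization degrades the estimated direction by an explicit factor.

**Theorem 4.2.** *Let $p=r=1$, let $\theta=\theta_1>\rho^{1/4}$ be fixed, and let the weights be balanced. For every global minimizer $\widetilde M=t\tilde u\tilde v'$, with unit vectors $\tilde u,\tilde v$ and $t\ge 0$,*
$$\frac{\langle\tilde v,V\rangle^2}{\langle v_1,V\rangle^2}\to\chi:=\frac{\theta^2-\sqrt\rho}{\theta^2+\sqrt\rho}<1.$$
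*If $\rho=1$, then also*
$$\|\widetilde M-M_0\|_F^2\ge\|\widehat M-M_0\|_F^2+\frac{4(\theta^2-3)}{\theta^2+1}-o_P(1).$$

CY measure noise by a ratio $R$, whose limit is $b/\theta_r$, and regard $R>0.5$ as high noise. In the square rank-one case, every global minimizer loses to least squares whenever $R<2/\sqrt3\approx1.15$.

The next result concerns growing rank and also covers approximate minimizers.

**Theorem 4.3.** *Let $p=1$, $r\to\infty$, $r=o(n)$ and $\theta_r\to\infty$. Let $M_0$ be randomly oriented and the weights balanced. Every estimator $M$ of rank at most $r$ with $\mathcal L(M)=o_P(r^2/n^2)$ satisfies*
$$\frac{\|M-M_0\|_F^2}{\|\widehat M-M_0\|_F^2}\ge2-\frac{\sqrt\rho}{1+\rho}-o_P(1)\ge\frac32-o_P(1).$$
*Global minimizers meet this condition on $\mathcal L$ if $r\ge n^c$ for some $c>0$.*

### 4.3. Statistical limits with missing entries

We now allow any $p$ in Assumption 1 and any way of computing the fit.

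**Assumption 2.** The ranks $r\le\bar r$ and the values $\theta_1>\dots>\theta_r>\rho^{1/4}$ are fixed. The matrices $U$ and $V$ have independent $N(0,1/m)$ and $N(0,1/n)$ entries, respectively. Finally, $\log m\ll\mu\ll\sqrt{mp}$.

Then $M_0\in\mathbb M_{r,\mu}$ w.h.p., and its singular values tend to the $\theta_k$. Put
$$\bar y_k=\frac{\sqrt{(1+\theta_k^2)(\rho+\theta_k^2)}}{\theta_k},\quad\eta_k=\eta(\bar y_k),\quad d_k=\bar y_k-\eta_k,\quad\mathcal E_0=\sum_{k\le r}(\theta_k^2-\eta_k^2).$$
The quantity $\mathcal E_0$ is the known error of optimal shrinkage.

**Theorem 4.4.** *Under Assumption 2, the following hold.*

*(a) Every estimator $M\in\mathbb M_{\bar r,\mu}$ with $s_n/\tau\ge a-o_P(1)$, and hence every matched one, satisfies*
$$\|M-M_0\|_F^2\ge\mathcal E_0+\sum_{k\le r}(a-d_k)_+^2-o_P(1).$$
*This applies to any minimizer of $\mathcal L$ over $\mathbb M_{\bar r,\mu}$ if $\liminf\omega_n>0$, or if $p$ is fixed and the weights are balanced.*

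*(b) The estimator $M^*$ is matched, lies in $\mathbb M_{r,\mu}$ w.h.p., and attains this bound.*

*(c) Least squares over $\mathbb M_{r,\mu}$ has limiting squared error $\mathcal E_0+\sum_kd_k^2$.*

**Remark 4.3.** As $\theta_k$ increases, $d_k$ decreases from $b$ to $0$. Matching component $k$ costs nothing exactly when $d_k\ge a$. For $\rho<1$, this means
$$\bar y_k\le \frac{b\,(b+\sqrt{b^2+8a^2})}{4a}.$$
If all $d_k<a/2$, every matched estimator in $\mathbb M_{\bar r,\mu}$ is worse than least squares. For strong signals, the best ratio tends to $2-2\sqrt\rho/(1+\rho)$.

At $\rho=1/2$, the two thresholds are $b/\theta_k\approx0.33$ and $0.17$. The simulations of CY show the same reversal between low and high noise, although the theorem does not locate the crossing point of their algorithm.

## 5. Discussion

Matching the outline of the noise spectrum costs nothing at high noise, and a capped shrinker achieves it. Matching the fine structure adds error even for square matrices. The rate proved by CY is optimal, but in the settings of Theorems 4.1 and 4.3 no sharper analysis can reduce their constant to that of least squares.

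Theorems 4.1 and 4.2 rely on $\sqrt{\log n}$ dominating $r$, so they should not be used to predict errors at moderate sizes. Our results concern an iterative algorithm only when its output meets the stated conditions. We have not determined the exact error of global minimizers for $p<1$, or whether Theorem 4.3 is sharp.

## Appendix A. Known results used

**(K1) Global spectrum.** *We have $\max_i|x_i-q(i/n)|\to0$ in $L^1$, and hence the same holds for $\lambda$. If $C$ has bounded rank and is independent of $X$, the smallest singular value of $C+X$ is at least $a-o_P(1)$.*

For $p=1$ this is classical (Bai and Silverstein, 2010). The last claim follows by projecting away the column space of $C$.

For general $p$, the Marchenko–Pastur law holds by Lindeberg's condition. For the edges, apply Brailovskaya and van Handel (2024, Section 2.2.1, unbounded case) to
$$\begin{pmatrix}I&C+X\\(C+X)'&-I\end{pmatrix}.$$
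Their bound on the expected Hausdorff distance between its spectrum and that of its $p=1$ version is
$$O\big(\sqrt{\log m/m}+(\log m/(mp))^{1/12}\log m\big)=o(1).$$
Its negative eigenvalues are $-\sqrt{1+z^2}$, with $z$ ranging over the singular values of $C+X$. Both edges therefore transfer.

**(K2) Bulk fluctuations.** *For $p=1$, $z_n\to z\in(a,b)$ and $i/n\to t\in(0,1)$, both*
$$\frac{\pi\{N_x(z_n)-nq^{-1}(z_n)\}}{\sqrt{\log n}}\qquad\text{and}\qquad\frac{\pi n\{x_i-q(i/n)\}}{|q'(t)|\sqrt{\log n}}$$
*converge in law to $N(0,1)$.*

The two forms are equivalent because $x_i>z$ exactly when $N_x(z)\ge i$. Su (2006) proved the complex case. The real case follows from the superposition identity of Forrester and Rains (2001); see O'Rourke (2010) and Dallaporta (2010, Section 4.2).

**(K3) Concentration.** *For $p=1$, any $L$-Lipschitz function of $(x,\lambda)$ has variance at most $L^2/m$.*

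This is the Gaussian Poincaré inequality, since singular values are 1-Lipschitz in the Frobenius norm. In particular, $\|x-\mathbb Ex\|$ and $\sum_ic_i(x_i-\mathbb Ex_i)$ are $O_P(1)$ for bounded deterministic $c_i$. The same holds for $\lambda-\mathbb Ex$.

**(K4) Rigidity.** *For fixed $p$ and each $c>0$, $\mathbb E\|x-\mathbb Ex\|^2=O(n^{-1+c})$.*

This follows by summing the rigidity bounds of Bloemendal et al. (2014, Theorem 2.10) and, at the hard edge, Alt, Erdős and Krüger (2017, Theorem 2.7). At $M_0$ we have $|\tau-1|=O_P(\|x-\lambda\|/\sqrt n)$. Hence $\mathcal L(M_0)=O_P(n^{-2+c})$ for balanced weights.

**(K5) Sampling.** *Under Assumption 2, uniformly over $M\in\mathbb M_{\bar r,\mu}$,*
$$\|\mathcal P(M)-M\|=o_P(1)\|M\|.$$
This combines $\|p^{-1}\Omega-\mathbf 1\mathbf 1'\|=O_P(\sqrt{m/p})$ (Bandeira and van Handel, 2016) with the Hadamard product bound $\|G\circ(CD')\|\le\|G\|\|C\|_{2,\infty}\|D\|_{2,\infty}$, where $\|\cdot\|_{2,\infty}$ is the largest row norm. In particular, $\|A-M_0-X\|\to0$.

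**(K6) Outliers.** *Under Assumption 2, or in the setting of Theorem 4.2, $y_{r+1}\to b$, and for $k\le r$,*
$$y_k\to\bar y_k,\qquad\theta_k\langle u_k,U_k\rangle\langle v_k,V_k\rangle\to\eta_k.$$
*Both $|\langle u_k,U_k\rangle|$ and $|\langle v_k,V_k\rangle|$ tend to positive constants.*

These are Theorems 2.8–2.9 and Section 3.1 of Benaych-Georges and Nadakuditi (2012). They apply to $M_0+X$ by (K1), along almost surely convergent subsequences, and pass to $A$ by (K5).

## Appendix B. Structure of the minimizers

In this appendix $p=1$. The $y_i$ are almost surely positive and distinct.

**Proof of Lemma 3.1.** Necessity is Weyl's inequality.

Given $s\in\mathcal S$, put $\gamma_i=\max(y_{i+r},s_{i+r})$. Then $\gamma_i\le\min(y_i,s_i)$, and $\gamma_i=0$ for $i>n-r$. Choose an $(m-r)\times n$ matrix $C$ with $C'C=\operatorname{diag}(\gamma_i^2)$.

For $\alpha\in\{y,s\}$, the sequences $\gamma_i^{(k)}=\max(\gamma_i,\alpha_{i+r-k})$, $0\le k\le r$, lead from $\gamma$ to $\alpha$ and satisfy
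$$\gamma_i^{(k+1)}\ge\gamma_i^{(k)}\ge\gamma_{i+1}^{(k+1)}.$$
By the converse to interlacing (Horn and Johnson, 2013, Section 4.3), each step is realized on the squares by adding a real matrix $ww'$.

Thus there are $r\times n$ matrices $F_\alpha$ such that $\binom C{F_\alpha}$ has singular values $\alpha$. Write $A=O_1\binom C{F_y}O_2$ with $O_1,O_2$ orthogonal, and take $M=O_1\binom0{F_y-F_s}O_2$. ∎

**Proof of Lemma 4.1.** On $\mathcal S$, Weyl's inequality gives $x_{i+2r}\le s_i\le x_{i-2r}$. Telescoping and (K3) give, uniformly on $\mathcal S$,
$$\sum_{i>2r}|s_i-x_i|\le4rx_1,\qquad\tau=1+O_P(1/n).\tag{3}$$
Differentiation gives
$$\frac{\tau^2}2\frac{\partial\mathcal L}{\partial s_i}=\omega_i(s_i-\tau\lambda_i)-\nu\mathbf 1_{i\in B},\qquad\nu=\frac{\sum_j\omega_j(s_j-\tau\lambda_j)s_j}{\sum_{j\in B}s_j}.$$
Since $n\varepsilon\to\infty$, w.h.p. the following holds for all $i\notin B$:
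$$|s_i-\lambda_i|>\varepsilon\quad\Longrightarrow\quad\partial\mathcal L/\partial s_i\text{ has the sign of }s_i-\lambda_i.\tag{4}$$

Let $s$ be a minimizer, and let $i$ be at distance more than $2r$ from $B$. Suppose $s_i<\min(\lambda_i-\varepsilon,y_{i-r})$. Let $j\le i$ be the first index with $s_j=s_i$. Interlacing and distinctness of the $y$'s give $i-j\le2r$, so $j\notin B$.

We have $s_j<\min(s_{j-1},y_{j-r})$, so $s_j$ can be increased within $\mathcal S$. Also $s_j<\lambda_j-\varepsilon$, so by (4) this lowers $\mathcal L$, a contradiction. The upper bound in (2) follows in the same way, by decreasing the last coordinate equal to $s_i$.

Applying (2) at $i=1$ and $i=n$, and using (K1), gives
$$s_1\le b+o_P(1),\qquad s_n\ge a-o_P(1).\tag{5}$$
With (3), this shows that $\|s-x\|_1=O_P(1)$ for every minimizer. For balanced weights, therefore,
$$\sum_jn\omega_j(s_j-\tau\lambda_j)s_j=\sum_jn\omega_j(x_j-\lambda_j)x_j+O_P(1)=O_P(1).$$
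The last step uses (K3), after splitting the final factor as $\mathbb Ex_j+(x_j-\mathbb Ex_j)$. Hence $\max_i|\nu|/\omega_i=O_P(1/n)$. So (4) also holds on $B$ at every minimizer, and the preceding argument gives (2) for all $i$. ∎

**Proof of Lemma 4.2.** On its ordered domain, $x$ has density proportional to
$$\prod_{i<j}(x_i-x_j)(x_i+x_j)\prod_ix_i^{m-n}e^{-mx_i^2/2}.$$
This density is log-concave, and so are its marginals. Weak convergence of log-concave laws implies convergence of moments, so the moments converge in the second form of (K2).

It suffices to work along subsequences on which $1/\ell\to v\in[0,1]$. Both forms of (K2) then hold for $\lambda$, with limit $N(0,v)$. Put $T_\pm(z)=N_\lambda(z\pm\varepsilon)-N_x(z)$. Since $n\varepsilon=o(\sqrt{\log n})$, for $z\in(a,b)$ and $t\in(0,1)$ we get
$$\frac{\pi T_\pm(z)}{\sqrt{\log n}}\Rightarrow N(0,1+v),\qquad\mathbb P\big(|x_{\lceil tn\rceil}-\lambda_{\lceil tn\rceil}|\le2\varepsilon\big)\to0.\tag{6}$$

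Define $Z_\pm=\{z\in(a,b):\pm T_\pm(z)\ge2r\}$. These sets are disjoint because $T_+\le T_-$.

For $k\ge2r$, let $\phi_k$ equal $0$ below $k$, equal $1$ above $2k$, and be linear in between. Then
$$F=\int_I\phi_k(\pm T_\pm(z))\,dz\le|Z_\pm\cap I|,$$
and $\mathbb EF\to|I|/2$ by (6). Moving one coordinate of $(x,\lambda)$ by $h$ changes $F$ by at most $|h|/k$. So (K3) gives $\operatorname{Var}F\le2/k^2$. Letting $k\to\infty$ proves $|Z_\pm\cap I|\ge|I|/2-o_P(1)$. Disjointness gives the matching upper bounds.

Finally, both $|N_y-N_x|$ and $|N_s-N_y|$ are at most $r$.

- For $z\in Z_+$, take $i=N_y(z)+r$. Both $\lambda_i-\varepsilon$ and $y_{i-r}$ exceed $z$. By (2), $s_i>z$, so $N_s(z)=N_y(z)+r$.
- For $z\in Z_-$, take $i=N_y(z)-r+1$. Both $\lambda_i+\varepsilon$ and $y_{i+r}$ are at most $z$. By (2), $s_i\le z$, so $N_s(z)=N_y(z)-r$.

If $z$ lies outside a fixed neighborhood of $[q(2/3),q(1/3)]$, these indices are far from $B$ by (K1). Balance is then not needed. ∎

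**Lemma B.1.** *Let $r$ be fixed and the weights balanced. There is a data-dependent set $J\supset\{1,\dots,r\}$ with $|J|=o_P(n)$ such that, w.h.p., every global minimizer has $\widetilde Mv_j=0$ for all $j\notin J$. If $\rho=1$, then also $\widetilde M'u_j=0$ for $j\notin J$.*

*Proof.* Let the complement of $J$ consist of those $j\in(r,n-r]$ for which $\lambda_{j+r}-\varepsilon\ge y_j$ or $\lambda_{j-r}+\varepsilon\le y_j$. Every other $j\in(r,n-r]$ satisfies
$$|x_j-\lambda_j|\le\varepsilon+\big[(x_{j-r}-x_{j+r})+(\lambda_{j-r}-\lambda_{j+r})\big].$$
The brackets sum over $j$ to $O_P(1)$, so only $O_P(1/\varepsilon)=o_P(n)$ of them exceed $\varepsilon$. By (6), $|J|=o_P(n)$.

For $j\notin J$, (2) gives $s_{j+r}=y_j$ or $s_{j-r}=y_j$. In the first case, consider $\ker\widetilde M$, the span of $v_j,\dots,v_n$, and the span of the first $j+r$ right singular vectors of $A-\widetilde M$. Their dimensions sum to at least $2n+1$, so they share a unit vector $w$. Then
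$$y_j=s_{j+r}\le\|(A-\widetilde M)w\|=\|Aw\|\le y_j.$$
This forces $w=\pm v_j$, so $\widetilde Mv_j=0$.

In the second case, use $v_1,\dots,v_j$ and the residual singular vectors of index at least $j-r$, with the inequalities reversed. For $\rho=1$, the argument also applies to the transposes. ∎

## Appendix C. Error decompositions

We first record a deterministic inequality. For $\operatorname{rank}M\le r$,
$$\Big|\|A-M\|_F^2-\|W\|_F^2-\|M-\widehat M\|_F^2\Big|=2|\langle W,M\rangle|\le\frac{y_{r+1}}{y_r}\|M-\widehat M\|_F^2.\tag{7}$$
Indeed, for $t=\pm y_r/y_{r+1}$, the matrix $\widehat M$ is a best rank $r$ approximation of $\widehat M+tW$. Expanding $\|\widehat M+tW-M\|_F^2\ge t^2\|W\|_F^2$ gives (7).

Call a random matrix $G$ with $k$ columns *diffuse* if $\|QG\|_F^2=o_P(k)$ for every data-dependent $Q$ with $\|Q\|=O_P(1)$ and $\operatorname{rank}Q=o_P(m)$. This property is preserved by sums, by left multiplication with data-dependent matrices of norm $O_P(1)$, and by perturbations of Frobenius norm $o_P(\sqrt k)$.

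**Lemma C.1.** *Let $p=1$, $r=o(n)$, and let $M_0$ be randomly oriented. Let $\Pi$ project onto the column space of $AV$. Then $G=(I-\Pi)XV=-(I-\Pi)U\Theta$ is diffuse. The transposed statement also holds.*

*Proof.* Let $\mathcal F$ be generated by the data and $V$. Given $\mathcal F$, the matrix $U$ has density proportional to $\exp\{m\operatorname{tr}(\Theta U'AV)\}$ with respect to the uniform law. This density is invariant under the orthogonal maps that fix the columns of $AV$. Hence
$$\mathbb E[GG'\mid\mathcal F]=\frac{\mathbb E[\|G\|_F^2\mid\mathcal F]}{m-r}\,(I-\Pi).$$
Since $\mathbb E\|G\|_F^2\le r$, we get $\mathbb E[\|QG\|_F^2\mid\mathcal F]\le O_P(r)\|Q\|_F^2/(m-r)=o_P(r)$. ∎

**Proof of Lemma 2.1.** Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $\widehat M$. Then $\|(I-\Pi_1)M_0\|\le y_{r+1}+x_1\le2x_1$, so $\|\Pi_1-UU'\|\le2x_1/\theta_r$. The same bound holds for $\|\Pi_2-VV'\|$. Therefore $\|(I-\Pi_1)M_0(I-\Pi_2)\|\le4x_1^2/\theta_r$.

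Since $W=(I-\Pi_1)A(I-\Pi_2)$, it follows that
$$W=(I-UU')X(I-VV')+E,\qquad\|E\|\to0,\quad\operatorname{rank}E\le4r.\tag{8}$$
Also $\widehat M-M_0=X-W$ and $\mathbb E\|U'XV\|_F^2=r^2/m$. Thus $\widehat M-M_0$ equals $UU'X+XVV'$ up to Frobenius norm $o_P(\sqrt r)$. This proves the first claim.

In Lemma C.1, $\|\Pi-UU'\|=\|G\Theta^{-1}\|\to0$, so $\|\Pi XV\|_F=o_P(\sqrt r)$. Hence $XV$ is diffuse, and likewise $X'U$.

Let $Q_1,Q_2$ be data-dependent projections of rank $o_P(m)$. Uniformly over matrices $D=Q_1DQ_2$,
$$|\langle D,\widehat M-M_0\rangle|\le\|D\|_F\big(\|Q_1XV\|_F+\|Q_2X'U\|_F+o_P(\sqrt r)\big)=o_P(\sqrt r)\|D\|_F.\tag{9}$$
Take $D=M-\widehat M$, with $Q_1,Q_2$ projecting onto its column and row spaces. Since $y_{r+1}/y_r\to0$, (7) and (9) give (1). ∎

**Lemma C.2.** *Under Assumption 2, or in the setting of Theorem 4.2 with random orientation, $U_k-\langle U_k,u_k\rangle u_k$ and $V_k-\langle V_k,v_k\rangle v_k$ are diffuse.*

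*Proof.* Put $\alpha_k=\theta_k/(1+\theta_k^2)$ and $\beta_k=\theta_k/(\rho+\theta_k^2)$. We first show that
$$U_k-\alpha_kAV_k\quad\text{and}\quad V_k-\beta_kA'U_k\quad\text{are diffuse.}\tag{10}$$
In the setting of Theorem 4.2, this is Lemma C.1, because $U'AV\to\theta$, $\|AV\|^2\to\theta^2+1$ and $\|A'U\|^2\to\theta^2+\rho$.

Under Assumption 2, write $U^i$, $V^j$ and $(AV)^i$ for rows, viewed as column vectors. Given the data and $V$, the $U^i$ are independent Gaussians. Their precisions and means are
$$m(I+\Theta K_i\Theta)\quad\text{and}\quad(I+\Theta K_i\Theta)^{-1}\Theta(AV)^i,\qquad K_i=p^{-1}\sum_j\Omega_{ij}V^j(V^j)'.$$
Bernstein's inequality gives $\max_i\|K_i-I\|\to0$. Thus the conditional mean of $U_k$ is within $o_P(1)$ of $\alpha_kAV_k$ in norm, and its conditional covariance is at most $I/m$. This proves the first half of (10). The second half is symmetric, with prior precision $\rho m$ in place of $m$.

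Since $\alpha_k\beta_k=\bar y_k^{-2}$, (10) shows that $(I-AA'/\bar y_k^2)U_k$ is diffuse. By (K6), the matrix in parentheses has an inverse of norm $O_P(1)$ on $u_k^\perp$. Projecting onto $u_k^\perp$ and applying this inverse proves the claim for $U_k$. The argument for $V_k$ is the same. ∎

## Appendix D. Proofs of the theorems

Let $N_W=(N_y-r)_+$ be the counting function of the singular values of $W$.

**Proof of Theorem 4.1.** The function $\xi=N_s-N_W$ takes values in $[0,2r]$. By (5) and (K1), it equals $r$ below $a-o_P(1)$ and vanishes above $b+o_P(1)$. For balanced weights, Lemma 4.2 shows that it equals $2r$ on $Z_+$ and $0$ on $Z_-$. Thus, for continuous $f$ and every global minimizer,
$$\int_0^\infty f(z)\xi(z)\,dz\to r\int_0^bf(z)\,dz.\tag{11}$$
Taking $f(z)=2z$ gives $\|A-\widetilde M\|_F^2-\|W\|_F^2\to rb^2$.

For arbitrary weights, we know only that $|\xi-r|\le r$ on $[q(2/3),q(1/3)]$. This changes the integral by at most $r\delta_\rho$. In both cases, (7) gives (a) and (1) gives (c).

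For (b), the set of global minimizers is equivariant under left and right orthogonal transformations. The law of the largest deviation over this set therefore does not depend on $(U,V)$, and we may orient $M_0$ randomly. By Lemma B.1, (9) applies simultaneously to all $D=\widetilde M-\widehat M$, with $Q_1=\sum_{j\in J}u_ju_j'$ and $Q_2=\sum_{j\in J}v_jv_j'$. Hence $\|\widetilde M-M_0\|_F^2\to2r+4r$, whereas $\|\widehat M-M_0\|_F^2\to2r$. ∎

**Proof of Theorem 4.2.** Again we may orient $M_0$ randomly. By (5) and (K6), $t>0$ w.h.p. Write $\bar y=\bar y_1$ and $\eta=\eta_1$.

The matrices $A$ and $A-\widetilde M$ agree on $\tilde v^\perp$. Let $\gamma_1,\dots,\gamma_{n-1}$ be the singular values of this common restriction. They interlace both $y$ and $s$. Thus $N_\gamma-N_W$ lies in $\{0,1\}$. By Lemma 4.2, it equals $1$ on $Z_+$ and $0$ on $Z_-$. It vanishes outside $[y_n,s_1]$.

Put $g_v(\zeta)=\tilde v'(\zeta-A'A)^{-1}\tilde v$. By Cramer's rule,
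$$(\zeta-y_1^2)g_v(\zeta)=\prod_{i<n}\frac{\zeta-\gamma_i^2}{\zeta-y_{i+1}^2}=\exp\Big\{-\int\frac{2z\,(N_\gamma-N_W)}{\zeta-z^2}\,dz\Big\}\to\sqrt{\frac{\zeta-b^2}{\zeta-a^2}},\tag{12}$$
locally uniformly in $\zeta>b^2$. The residue at $\zeta=y_1^2$ gives
$$\langle\tilde v,v_1\rangle^2\to\sqrt{\frac{\bar y^2-b^2}{\bar y^2-a^2}}=\chi.$$
By Lemma B.1, $\tilde v$ lies in the span of $\{v_j:j\in J\}$. Lemma C.2 then gives $\langle\tilde v,V\rangle=\langle\tilde v,v_1\rangle\langle v_1,V\rangle+o_P(1)$. This proves the first claim.

Now let $\rho=1$. The same statements hold for $\tilde u$ and $g_u(\zeta)=\tilde u'(\zeta-AA')^{-1}\tilde u$. Put $h=\tilde u'A(\zeta-A'A)^{-1}\tilde v$. The determinant formula for a rank two perturbation of $\left(\begin{smallmatrix}0&A\\A'&0\end{smallmatrix}\right)$ gives
$$\prod_i\frac{\zeta-s_i^2}{\zeta-y_i^2}=(1+th)^2-t^2\zeta g_ug_v\ge-t^2\zeta g_ug_v.$$

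Fix $4<\zeta<\bar y^2$. The proof of (11) applies here as well, so the left side tends to $(\zeta-4)/(\zeta-\bar y^2)$. By (12), $\zeta g_ug_v\to(\zeta-4)/(\zeta-\bar y^2)^2$. Hence $t^2\ge\bar y^2-\zeta-o_P(1)$. Letting $\zeta\downarrow4$ gives $t\ge\eta-o_P(1)$, where $\eta=\theta-1/\theta$.

By (K6), $\theta|\langle\tilde u,U\rangle\langle\tilde v,V\rangle|\to\chi\eta$. The function $t^2-2t\chi\eta$ increases for $t\ge\chi\eta$, so
$$\|\widetilde M-M_0\|_F^2\ge\theta^2+\eta^2-2\chi\eta^2-o_P(1).$$
Also $\|\widehat M-M_0\|_F^2\to\theta^2+\bar y^2-2\bar y\eta$, with $\bar y=\theta+1/\theta$. The difference of the two constants is $4(\theta^2-3)/(\theta^2+1)$. ∎

**Proof of Theorem 4.3.** Interlacing and (K1) give $\tau\to1$. The condition on $\mathcal L$ and the Cauchy–Schwarz inequality give $\|s-\tau\lambda\|_1=o_P(r)$. Since $y_{i+r}\le s_i$, for each fixed $k$,
$$\operatorname{tr}(W'W)^k\le\tau^{2k}\sum_i\lambda_i^{2k}+o_P(r),\qquad\|s\|^2\ge\tau^2\|\lambda\|^2-o_P(r).\tag{13}$$

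The Wishart moment estimates (Bai and Silverstein, 2010) give $\operatorname{tr}(X'X)^k=m^{-k}\Phi_k(m,n)+O_P(1)$, where
$$\Phi_k(m,n)=\sum_{j=1}^k\frac1k\binom kj\binom k{j-1}n^jm^{k+1-j}.$$
Taylor expansion around $\mathbb Ex$ and (K3) give $\sum_i\lambda_i^{2k}=\sum_ix_i^{2k}+O_P(1)$. The main term of (8) is an $(m-r)\times(n-r)$ Gaussian matrix in suitable bases, and $E$ has nuclear norm $o_P(r)$. So
$$\operatorname{tr}(W'W)^k=m^{-k}\Phi_k(m-r,n-r)+o_P(r).$$

Let $j_k$ be the mean of $j$ under weights proportional to the terms of $\Phi_k(m,n)$. The first inequality in (13) becomes
$$\tau^{2k}\ge1-\frac rn\{j_k+\rho(k+1-j_k)\}-o_P(r/n).$$
Consecutive terms of $\Phi_k$ have ratio $\rho(k-j)(k-j+1)/\{j(j+1)\}$, which decreases in $j$. The weights concentrate where this ratio crosses one, so $j_k/k\to\sqrt\rho/(1+\sqrt\rho)$. Taking $k$th roots and then letting $k\to\infty$ gives
$$n\tau^2\ge n-r\sqrt\rho-o_P(r).$$

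The case $k=1$ gives $\|\lambda\|^2=n+O_P(1)$ and $\|W\|_F^2=n-r(1+\rho)+o_P(r)$. The second inequality in (13) now yields
$$\|A-M\|_F^2-\|W\|_F^2\ge r(1+\rho-\sqrt\rho)-o_P(r),$$
and (1) proves the bound. The last assertion follows from $\mathcal L(\widetilde M)\le\mathcal L(M_0)$ and (K4). ∎

**Proof of Theorem 4.4.** Put $M^\circ=\sum_k\eta_ku_kv_k'$. For any estimator $M$ of bounded rank with $\|M\|=O_P(1)$, Lemma C.2 and (K6) give $\langle M,M_0\rangle=\langle M,M^\circ\rangle+o_P(1)$. Thus
$$\|M-M_0\|_F^2=\mathcal E_0+\|M-M^\circ\|_F^2+o_P(1).\tag{14}$$

*Part (a).* On the event $\|M\|>K$, the bound is immediate if the constant $K$ is large. On its complement, (K5) gives
$$A-\mathcal P(M)=A-M+o_P(1)=X+(M_0-M)+o_P(1)$$
in operator norm. Interlacing and (K1) give $\tau\to1$. Hence the smallest singular value of $A-M$ is at least $a-o_P(1)$. For $k\le r$,
$$\|(M-M^\circ)v_k\|\ge\|(A-M)v_k\|-\|(A-M^\circ)v_k\|\ge a-d_k-o_P(1).$$
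Take positive parts, sum the squares, and apply (14) to $M\mathbf 1_{\|M\|\le K}$.

A minimizer of $\mathcal L$ over $\mathbb M_{\bar r,\mu}$ satisfies $\omega_n(s_n/\tau-\lambda_n)^2\le\mathcal L(M_0)$ w.h.p. The right side is $o_P(\omega_n)$, by (K1) in the first stated case and by (K4) in the second. Since $\lambda_n\to a$, the required condition follows.

*Part (b).* Let $c_k>0$ be the limit of $|\langle u_k,U_k\rangle|$. Put $U_k^*=\operatorname{sign}(\langle u_k,U_k\rangle)U_k$ and $z=\mathbb E[U_k^*\mid\text{data}]$.

For any data-dependent unit vector $w$, Lemma C.2 gives $\langle w,U_k^*-c_ku_k\rangle\to0$. This sequence is bounded in $L^2$, so it also converges in $L^1$. Taking $w$ in the direction of $z-c_ku_k$ gives $\mathbb E\|z-c_ku_k\|\to0$.

Moreover, $\mathbb E\|z\|_\infty\le\mathbb E\|U_k\|_\infty=O(\sqrt{\log m/m})$. So $z/c_k$ lies in the clipping cube w.h.p. Clipping is the projection onto that cube, and therefore $\|\bar u_k-u_k\|\to0$. Likewise $\|\bar v_k-v_k\|\to0$. The clipped vectors are asymptotically orthonormal, so $M^*\in\mathbb M_{r,\mu}$ w.h.p.

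By (K5), up to a uniform $o_P(1)$, the residual singular values of $M^*$ are $y_{r+1},\dots,y_n$ together with the $r$ numbers $\max(d_k,a)$. By (K1), they all lie in $[a-o_P(1),b+o_P(1)]$ and have the Marchenko–Pastur limit. Hence $M^*$ is matched. Equation (14) gives its error.

*Part (c).* Uniformly on $\mathbb M_{r,\mu}$, (K5) gives
$$p^{-1}\|Y-P_\Omega(M)\|_F^2=\text{const}-2\langle A,M\rangle+(1+o_P(1))\|M\|_F^2.$$
Comparison with $M=0$ shows that a minimizer has norm $O_P(1)$. Comparison with $\sum_{k\le r}y_k\bar u_k\bar v_k'$ then gives $\|A-M\|_F^2\le\|W\|_F^2+o_P(1)$. By (7) and (K6), $\|M-\widehat M\|_F\to0$. Equation (14) completes the proof. ∎
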